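\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\title{\bf A Short Proof of Posterior Consistency for Bayesian Multiple-Output Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Guggisberg's theorem that the asymmetric Laplace posterior for a multiple-output regression quantile is almost surely consistent. The idea is to divide the regressors by the population residual. When the parameter is identified, the convex hull of the support of this ratio is the whole space. Finitely many support points then bound the likelihood at every parameter outside a given neighborhood at once. The only limit theorem needed is the strong law of large numbers for finitely many averages. There is no uniform convergence argument, no covering of the parameter space and no analysis of the population objective function. The proof includes covariates, treats proper and improper priors together, drops three of the six original assumptions and shows that the convergence is exponentially fast.
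\end{abstract}

\section{Introduction}

The regression quantiles of \citet{koenker78} are defined by a loss function and come with no likelihood. \citet{yu01} used the Asymmetric Laplace Distribution (ALD) as a working likelihood, and \citet{guggisberg19} carried this approach over to the directional multiple-output quantiles of \citet{hallin10}. The ALD is not expected to have generated the data. Theorem 1 of \citet{guggisberg19} states that the posterior nevertheless concentrates almost surely at the population parameter.\footnote{Results and assumptions of that paper are cited by their numbers in the arXiv version.}

Two routes to this theorem are available. The original proof adapts the single-output argument of \citet{sriram13} and takes eight lemmas and a proposition. It treats a compact set of parameters and its complement separately, covers the compact set with hypercubes, bounds fractional moments of the likelihood ratio following \citet{kleijn06}, and applies the Borel--Cantelli lemma. It is written out for the model without covariates.

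The shorter route uses convexity of the loss, as in Lemmas 1 and 2 of \citet{hjort93}. Theorem 3 of \citet{miller21} is a general concentration result of this kind for proper priors and is the closest earlier work; see also Appendix B of \citet{syring20}.\footnote{\citet{brunel26} and \citet{tanaka26} use convexity to obtain normal limits for the posterior. Those results hold in probability and require positive definite curvature of the population objective function, which is not assumed here.} On this route the population parameter is first shown to be the strict minimizer of the expected loss, which rests on the uniqueness theorem of \citet{paindaveine11}. Continuity then gives a gap in expected loss on a sphere around it. The law of large numbers is made uniform on that sphere, by a finite net or by Theorem 10.8 of \citet{rockafellar70}. Convexity carries the gap to the outside of the sphere. Finally the numerator and denominator of the posterior are compared, as in \citet{schwartz65}.

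This paper keeps the final comparison and replaces everything before it with one geometric observation and one inequality. Let $\bZ$ be the vector of regressors and $W$ the population residual. A shift $\bh$ of the parameter moves the quantile hyperplane across an observation exactly when $\bh'\bZ/W>1$. Identification forces every nonzero shift to cross some probability mass, so the support of $\bZ/W$ lies in no halfspace. Hence there are finitely many fixed groups of observations such that each shift of size at least $\Delta$ crosses an entire group. The loss from that one group is enough to prove the theorem. Uniqueness under connected support need not be imported, since the same observation covers it in a few lines.

Several ingredients are borrowed. The split of the loss into a linear term and a nonnegative remainder is a form of the identity of \citet{knight98}; see also Section 3 of \citet{hjort93}. \citet{sriram13} and \citet[Lemma 5]{guggisberg19} use the observations in a set of positive probability to control the likelihood far from the population parameter. Counting the observations a hyperplane must cross is the idea behind regression depth \citep{rousseeuw99}, and ratios of residuals and regressors are used by \citet{maronna93}. The contribution here is the convex hull argument, which makes a single bound valid on the entire complement of any neighborhood.

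\section{Bayesian multiple-output quantile regression}

Section \ref{sec:unc} gives the model, the assumptions and the theorem. Section \ref{sec:orig} checks that the theorem contains the original one. The proof is in Appendix \ref{app:proof}.

Let $\bY\in\Re^k$ be the response and $\bX\in\Re^p$ the covariates, where $p=0$ is the location case. Fix $\tau\in(0,1)$, a unit vector $\bu\in\Re^k$ and a matrix $\mathbf{\Gamma_u}$ whose columns complete $\bu$ to an orthonormal basis. Write
\[
Y_\bu=\bu'\bY,\qquad \bY_\bu^\perp=\mathbf{\Gamma}_\bu'\bY,\qquad
\bZ=[1,\bY_\bu^{\perp\prime},\bX']'\in\Re^d,\qquad d=k+p.
\]
The intercept and slopes are collected in $\theta=(\alpha,\beta_{\mathbf y},\beta_{\mathbf x})\in\Re^d$. The check function is $\rho_\tau(w)=w\psi_\tau(w)$, where $\psi_\tau(w)=\tau-1_{(w\le0)}$.

\subsection{Unconditional regression}\label{sec:unc}

The population parameter $\theta_0$ is defined by the subgradient conditions, equations (2) and (3) of \citet{guggisberg19}. In the present notation they are the single vector equation\footnote{Under absolute continuity and finite first moments a solution exists. The function $E[\rho_\tau(Y_\bu-\theta'\bZ)]$ is differentiable by dominated convergence, and it tends to infinity with $\theta$ because $\theta\mapsto E|\theta'\bZ|$ is a norm. At a minimizer its gradient vanishes, which is (\ref{eq:subgrad}).}
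\begin{equation}\label{eq:subgrad}
E[\psi_\tau(Y_\bu-\theta_0'\bZ)\bZ]=\mathbf 0_d.
\end{equation}
The ALD likelihood with unit scale, and the posterior from a prior measure $\Pi$ on $\Re^d$, are
\[
L_n(\theta)=\prod_{i=1}^n\tau(1-\tau)e^{-\rho_\tau(Y_{\bu i}-\theta'\bZ_i)},
\qquad
\Pi_n(A)=\frac{\int_A L_n\,d\Pi}{\int_{\Re^d} L_n\,d\Pi}.
\]
A prior on a smaller parameter space is extended by zero.

Three assumptions are used. The first concerns sampling.

\begin{assumption}\label{ass:iid}
The pairs $(\bY_i,\bX_i)$, $i\ge1$, are independent copies of $(\bY,\bX)$, whose law is $\bP_0$.
\end{assumption}

The second identifies the parameter.

\begin{assumption}\label{ass:law}
The law $\bP_0$ has a Lebesgue density and finite first moments, and at least one of the following holds.

a) The support is connected, in the sense that $\bP_0(G)=1$ for a connected open set $G$ whose nonempty open subsets all have positive probability.

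b) Equation (\ref{eq:subgrad}) has no solution other than $\theta_0$.
\end{assumption}

No smoothness or lower bound is required of the density. The third assumption concerns the prior.

\begin{assumption}\label{ass:prior}
Each neighborhood of $\theta_0$ has positive prior measure. Almost surely, $\int L_{n_0}\,d\Pi<\infty$ for some $n_0\ge0$, which may depend on the data.
\end{assumption}

A proper prior is the case $n_0=0$, with $L_0=1$. Each factor of the likelihood lies in $(0,1)$, so $\Pi_n$ is well defined for all $n\ge n_0$.\footnote{The flat prior is covered with $n_0=d$, since a linear change of variables gives $\int L_d\,d\theta=|\det[\bZ_1,\dots,\bZ_d]|^{-1}$, which is almost surely finite. The original proof takes $n_0=1$, which is too small for the flat prior when $d\ge2$.}

\begin{theorem}\label{thm:consist}
Suppose Assumptions \ref{ass:iid}, \ref{ass:law} and \ref{ass:prior} hold. For $\Delta>0$ let $U=\{\theta:\|\theta-\theta_0\|_\infty<\Delta\}$. Then
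\[
\lim_{n\to\infty}\Pi_n(U^c)=0\quad a.s.\ [\bP_0].
\]
More precisely, $\Pi_n(U^c)=O(e^{-cn\Delta})$ almost surely for a nonrandom $c=c(\Delta)>0$.
\end{theorem}

The proof has three steps. Lemma \ref{lem:hull} shows that the support of $\bZ/W$, where $W=Y_\bu-\theta_0'\bZ$, has convex hull $\Re^d$. Lemma \ref{lem:growth} deduces that eventually $L_n(\theta)/L_n(\theta_0)\le e^{-2cn\|\theta-\theta_0\|_\infty}$ on all of $U^c$. On a small neighborhood of $\theta_0$ the same ratio is at least $e^{-cn\Delta}$, and dividing the two integrals gives the result.

\subsection{Relation to the original assumptions}\label{sec:orig}

Assumption \ref{ass:iid} is Assumption 1 of \citet{guggisberg19}, and Assumption \ref{ass:prior} includes both the proper and the improper case of Assumption 3 there. Assumptions 4, 5 and 6 of that paper (bounded data, a finite Kullback--Leibler divergence and positive mass in an orthant) are not needed.

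The original Assumption 2 asks for a density, finite first moments and connected support. Its stated purpose is to make the population parameter unique, and it does not specify the meaning of support. Case a of Assumption \ref{ass:law} gives a meaning that achieves this purpose. Case b ensures that no generality is lost by this choice. Indeed, if (\ref{eq:subgrad}) has two solutions, then a normal prior satisfies Assumption \ref{ass:prior} at both, and its posterior cannot concentrate at both. Thus case b holds under any reading for which the original theorem is true, and Theorem \ref{thm:consist} contains that theorem.

Connectedness of the closed support alone does not give uniqueness. Let $\bY$ be uniform on $\{|y_1|\le|y_2|\le1\}$, two triangles that meet at the origin. Take $p=0$, $\tau=1/2$, $\bu=(0,1)'$ and $\mathbf{\Gamma_u}=(1,0)'$. Every line $y_2=\beta y_1$ with $|\beta|<1$ separates the triangles. Each triangle has probability $1/2$, and $Y_1$ has mean zero on each. So every such $(0,\beta)$ solves (\ref{eq:subgrad}).

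\section{Conclusion}

Posterior consistency for directional regression quantiles was derived from the separating hyperplane theorem, an identity for the check function and the ordinary strong law. Finite first moments suffice. In particular, the theorem covers the two normal designs simulated by \citet{guggisberg19}, which violate the original boundedness assumption.

The scale of the ALD was fixed, as in the original theorem. A free scale and the kernel-weighted conditional model of that paper were not treated. The latter would require a version of inequality (\ref{eq:key}) below with weights that change with the sample size.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:consist}}\label{app:proof}

The residual $W=Y_\bu-\theta_0'\bZ$ vanishes only on a hyperplane, so $W\ne0$ almost surely. Define
\[
\bT=\bZ/W,
\]
and let $W_i$ and $\bT_i$ be the values for observation $i$. Let $S$ be the support of $\bT$, the set of points whose neighborhoods all have positive probability. Then $Pr(\bT\in S)=1$. The first lemma is the geometric form of identification.

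\begin{lemma}\label{lem:hull}
Suppose Assumption \ref{ass:law} holds. Then the convex hull of $S$ is $\Re^d$.
\end{lemma}

\begin{proof}
By the separating hyperplane theorem, a convex set other than $\Re^d$ lies in a closed halfspace. So if the lemma fails, $\bh'\bt$ is bounded above over $\bt\in S$ for some $\bh\ne\mathbf 0$. After rescaling $\bh$ we have $\bh'\bT<1$ almost surely, and therefore
\begin{equation}\label{eq:sign}
W\ \text{ and }\ W-\bh'\bZ=W(1-\bh'\bT)\ \text{ have the same sign almost surely.}
\end{equation}
Then $\theta_0+\bh$ also solves (\ref{eq:subgrad}), which contradicts case b.

In case a, regard $W$ and $\bZ$ as affine functions on $G$. The first component of (\ref{eq:subgrad}) gives $Pr(W<0)=\tau\in(0,1)$, so $W$ takes both signs on the connected set $G$. Thus $G$ meets the hyperplane $W=0$ in a nonempty relatively open set. Since $(\bY_\bu^\perp,\bX)$ are coordinates on that hyperplane, this set has a point with $\bh'\bZ\ne0$. Moving the point slightly along $\pm\bu$ leaves $\bZ$ unchanged and puts $W$ strictly between $0$ and $\bh'\bZ$. So $W$ and $W-\bh'\bZ$ have opposite signs on a nonempty open subset of $G$, which contradicts (\ref{eq:sign}).
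\end{proof}

From here on write $\bh=\theta-\theta_0$ and
\[
D_n(\bh)=-\log\frac{L_n(\theta)}{L_n(\theta_0)}
=\sum_{i=1}^n\left[\rho_\tau(W_i-\bh'\bZ_i)-\rho_\tau(W_i)\right].
\]
Let $x^+=\max(x,0)$. Using $\rho_\tau(x)=\tau x+(-x)^+$ in the terms with $W_i>0$, and $\rho_\tau(x)=(\tau-1)x+x^+$ in those with $W_i<0$, gives Knight's identity in the form
\begin{equation}\label{eq:knight}
D_n(\bh)=\sum_{i=1}^n|W_i|\,(\bh'\bT_i-1)^+-\bh'\sum_{i=1}^n\psi_\tau(W_i)\bZ_i.
\end{equation}
The second lemma bounds this quantity on all of $U^c$.

\begin{lemma}\label{lem:growth}
Suppose Assumptions \ref{ass:iid} and \ref{ass:law} hold. Then there is a nonrandom $c>0$ such that, almost surely, for all large $n$,
\[
D_n(\bh)\ge 2cn\|\bh\|_\infty\quad\text{for every }\bh\text{ with }\|\bh\|_\infty\ge\Delta.
\]
\end{lemma}

\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. By Lemma \ref{lem:hull} there are $\bt_1,\dots,\bt_m\in S$ whose convex hull contains the $2d$ points $\pm3\mathbf e_l/\Delta$. Hence every $\bh$ satisfies $\bh'\bt_j\ge3\|\bh\|_\infty/\Delta$ for some $j$. Let $B_j=\{\bt:\|\bt-\bt_j\|_1<1/\Delta\}$. If $\|\bh\|_\infty\ge\Delta$, then for that $j$ and all $\bt\in B_j$,
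\[
\bh'\bt-1\ \ge\ 2\|\bh\|_\infty/\Delta-1\ \ge\ \|\bh\|_\infty/\Delta.
\]
In the first sum of (\ref{eq:knight}) keep only the terms with $\bT_i\in B_j$. This gives
\begin{equation}\label{eq:key}
\frac{D_n(\bh)}{n\|\bh\|_\infty}\ \ge\
\frac1\Delta\min_{j\le m}\frac1n\sum_{i=1}^n|W_i|1_{(\bT_i\in B_j)}
-\left\|\frac1n\sum_{i=1}^n\psi_\tau(W_i)\bZ_i\right\|_1 .
\end{equation}
The right side does not depend on $\bh$. By the strong law and (\ref{eq:subgrad}) it converges almost surely to $\Delta^{-1}\min_jE[|W|1_{(\bT\in B_j)}]$. This limit is positive because each $\bt_j$ lies in $S$. Take $c$ to be one third of it.
\end{proof}

It remains to integrate against the prior.

\begin{proof}[Proof of Theorem \ref{thm:consist}]
Since $|\rho_\tau(x)-\rho_\tau(y)|\le|x-y|$,
\begin{equation}\label{eq:upper}
D_n(\bh)\le M_n\|\bh\|_\infty,\qquad\text{where } M_n=\sum_{i=1}^n\|\bZ_i\|_1.
\end{equation}
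Choose $K>E\|\bZ\|_1$. Fix a data sequence for which $M_n\le Kn$ eventually, the conclusion of Lemma \ref{lem:growth} holds, and the $n_0$ of Assumption \ref{ass:prior} exists. Almost every sequence has these properties. With $M=M_{n_0}$, (\ref{eq:upper}) gives
\[
I=\int e^{-M\|\bh\|_\infty}\,d\Pi\le\int e^{-D_{n_0}(\bh)}\,d\Pi<\infty.
\]
In particular $V=\{\theta:\|\bh\|_\infty<c\Delta/K\}$ has finite prior measure, and $\Pi(V)>0$ by Assumption \ref{ass:prior}.

For all large $n$, (\ref{eq:upper}) gives $D_n(\bh)\le cn\Delta$ on $V$, and Lemma \ref{lem:growth} gives $D_n(\bh)\ge M\|\bh\|_\infty+(2cn-M)\Delta$ on $U^c$. Therefore
\[
\Pi_n(U^c)\le\frac{\int_{U^c}e^{-D_n(\bh)}\,d\Pi}{\int_Ve^{-D_n(\bh)}\,d\Pi}
\le\frac{I\,e^{-(2cn-M)\Delta}}{\Pi(V)\,e^{-cn\Delta}}
=\frac{I\,e^{M\Delta}}{\Pi(V)}\,e^{-cn\Delta}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Brunel(2026)]{brunel26}
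Brunel, V.-E. (2026). Bernstein--von Mises theorem for log-concave posteriors. arXiv:2602.10256.

\bibitem[Guggisberg(2019)]{guggisberg19}
Guggisberg, M. (2019). A Bayesian approach to multiple-output quantile regression. arXiv:1909.02623. Published in \emph{Journal of the American Statistical Association 118} (2023), 2736--2745.

\bibitem[Hallin et~al.(2010)]{hallin10}
Hallin, M., D.~Paindaveine, and M.~\v{S}iman (2010). Multivariate quantiles and multiple-output regression quantiles: From $L_1$ optimization to halfspace depth. \emph{Annals of Statistics 38}, 635--669.

\bibitem[Hjort and Pollard(1993)]{hjort93}
Hjort, N.~L. and D.~Pollard (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

\bibitem[Kleijn and van~der Vaart(2006)]{kleijn06}
Kleijn, B.~J.~K. and A.~W. van~der Vaart (2006). Misspecification in infinite-dimensional Bayesian statistics. \emph{Annals of Statistics 34}, 837--877.

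\bibitem[Knight(1998)]{knight98}
Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics 26}, 755--770.

\bibitem[Koenker and Bassett(1978)]{koenker78}
Koenker, R. and G.~Bassett (1978). Regression quantiles. \emph{Econometrica 46}, 33--50.

\bibitem[Maronna and Yohai(1993)]{maronna93}
Maronna, R.~A. and V.~J. Yohai (1993). Bias-robust estimates of regression based on projections. \emph{Annals of Statistics 21}, 965--990.

\bibitem[Miller(2021)]{miller21}
Miller, J.~W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{Journal of Machine Learning Research 22}. arXiv:1907.09611.

\bibitem[Paindaveine and \v{S}iman(2011)]{paindaveine11}
Paindaveine, D. and M.~\v{S}iman (2011). On directional multiple-output quantile regression. \emph{Journal of Multivariate Analysis 102}, 193--212.

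\bibitem[Rockafellar(1970)]{rockafellar70}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Rousseeuw and Hubert(1999)]{rousseeuw99}
Rousseeuw, P.~J. and M.~Hubert (1999). Regression depth. \emph{Journal of the American Statistical Association 94}, 388--402.

\bibitem[Schwartz(1965)]{schwartz65}
Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 4}, 10--26.

\bibitem[Sriram et~al.(2013)]{sriram13}
Sriram, K., R.~V. Ramamoorthi, and P.~Ghosh (2013). Posterior consistency of Bayesian quantile regression based on the misspecified asymmetric Laplace density. \emph{Bayesian Analysis 8}, 479--504. Correction by Sriram and Ramamoorthi, \emph{Bayesian Analysis 12} (2017), 1217--1219.

\bibitem[Syring and Martin(2020)]{syring20}
Syring, N. and R.~Martin (2020). Gibbs posterior concentration rates under sub-exponential type losses. arXiv:2012.04505.

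\bibitem[Tanaka(2026)]{tanaka26}
Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.

\bibitem[Yu and Moyeed(2001)]{yu01}
Yu, K. and R.~A. Moyeed (2001). Bayesian quantile regression. \emph{Statistics \& Probability Letters 54}, 437--447.

\end{thebibliography}

\end{document}
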